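\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\bC}{\overline C}

\title{Nearest Points Yield Uncountably Many\\ Admissible Hierarchical Clustering Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg showed that a flat clustering method cannot be scale invariant, rich, and consistent at once. Kuroda, Dreveton, Grossglauser, and Thiran proved that uncountably many hierarchical methods satisfy the corresponding axioms, and that uncountably many of them are pairwise incompatible. We give a short, self-contained proof of both statements from one construction. Call a set closed if, for each of its nonempty proper subsets, the nearest points outside that subset still lie in the set. The closed sets form a hierarchy however nearness is measured. When it is measured by a weighted mean of the smallest and largest dissimilarities, the axioms follow at once, and one example on four points shows that different weights give incompatible methods. We also recover the known results on maximal methods, the backbone, and ultrametrics, and we show that the number of admissible methods is exactly $2^{2^{\aleph_0}}$.
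\end{abstract}

\section{Introduction}
\label{sec:intro}

An axiomatic theory of clustering starts from properties that a method ought to have and asks which methods have them. For methods that return a partition, \citet{kleinberg} found that scale invariance, richness, and consistency already leave none. \citet{kdgt} showed that the answer changes for methods that return a hierarchy. Uncountably many such methods are \emph{admissible}, meaning that they are permutation invariant and satisfy the hierarchical versions of the three axioms. There are even uncountably many admissible methods no two of which have a common refinement.

Their proof uses two constructions. The count comes from methods that threshold a separation ratio, whose richness is derived through ultrametrics. Incompatibility comes from power transformations of the stable clusters of \citet{bryantberry}. In both cases, earlier work is quoted for the fact that the output is a hierarchy. This suggests a question:
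\begin{quote}
\emph{Can one elementary construction give the whole theorem, with nothing quoted?}
\end{quote}

We show that it can. Let every nonempty proper subset $U$ of the data select some points outside it, regarded as its nearest points. Keep a set $C$ if it contains the points selected by each of its nonempty proper subsets. Two kept sets cannot cross, because the points selected by their intersection would lie in both sets, and hence in the intersection itself.

This argument does not depend on how points are selected, so we are free to choose a rule that makes the axioms evident. We select the points that minimize a weighted mean of their smallest and largest dissimilarities to $U$. Incompatibility then reduces to comparing two numbers, $2+\lambda$ and $2+t$. The complete proof is Section~\ref{sec:construction}.

The construction is modeled on the min-stability property of \citet{bbv}, which describes single linkage and corresponds to one endpoint of our family. Section~\ref{sec:related} compares the proofs and identifies the borrowed ideas.

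\subsection{Definitions and Notation}

We work in the setting of \citet{kdgt}. Fix $n\ge4$ and $\cX=\{1,\dots,n\}$, and write $\bC=\cX\setminus C$. A \emph{dissimilarity} is a symmetric function $d\colon\cX\times\cX\to\mathbb R_{\ge0}$ that vanishes exactly on the diagonal. We specify one by its values on pairs of distinct points. Two sets \emph{cross} if they intersect and neither contains the other.

\subsection{Structure of the Paper}

Section~\ref{sec:axioms} states the theorem and Section~\ref{sec:construction} proves it. Sections~\ref{sec:structure} and~\ref{sec:extensions} contain consequences and extensions, none of which is needed for that proof. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. The proofs for Section~\ref{sec:extensions} are in the Appendix.

\subsection{Use of Large Language Models (LLM)}

This paper, including its proofs, was written by a language model. No step relies on a computer calculation.

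\section{The Axioms and Their Achievability}
\label{sec:axioms}

\begin{definition}[Hierarchy]
A \emph{hierarchy} is a family of nonempty subsets of $\cX$, called its clusters, that contains $\cX$ and all singletons and has no two crossing members. A \emph{method} $T$ assigns a hierarchy $T(d)$ to each dissimilarity $d$.
\end{definition}

Given a partition $\cC$ of $\cX$, a dissimilarity $d'$ is a \emph{$\cC$-strengthening} of $d$ if $d'\le d$ on pairs within a block and $d'\ge d$ on pairs from different blocks.

\begin{definition}[Admissibility]
A method $T$ is \emph{admissible} if it has the following four properties.
\begin{enumerate}[nosep]
\item \textbf{Scale invariance:} $T(\beta d)=T(d)$ for all $d$ and all $\beta>0$.
\item \textbf{Partition richness:} each partition $\cC$ satisfies $\cC\subseteq T(d)$ for some $d$.
\item \textbf{Partition consistency:} if $\cC\subseteq T(d)$ is a partition and $d'$ is a $\cC$-strengthening of $d$, then $\cC\subseteq T(d')$.
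\item \textbf{Permutation invariance:} $T(d_\phi)=\{\phi(C):C\in T(d)\}$ for all $d$ and all permutations $\phi$ of $\cX$, where $d_\phi(\phi(x),\phi(y))=d(x,y)$.
\end{enumerate}
\end{definition}

A method $T'$ \emph{refines} $T$, written $T\sqsubseteq T'$, if $T(d)\subseteq T'(d)$ for all $d$. Two methods are \emph{incompatible} if no method refines both. Incompatible methods are in particular distinct.

\begin{theorem}[\citealp{kdgt}]
\label{thm:main}
The set of admissible methods is uncountable. Moreover, it contains uncountably many pairwise incompatible methods.
\end{theorem}

The first assertion is the achievability theorem in Section~2.2 of their paper. The second is its strengthening in their Section~4.1.

\section{Explicit Construction of Incompatible Admissible Methods}
\label{sec:construction}

We construct a method $T_\lambda$ for each $\lambda\in[0,1]$. Proposition~\ref{prop:admissible} shows that these methods are admissible and Proposition~\ref{prop:incompatible} that they are pairwise incompatible, which proves Theorem~\ref{thm:main}.

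\subsection{Closed Sets}

\begin{lemma}
\label{lem:closed}
For each nonempty $U\subsetneq\cX$, let $N(U)$ be a nonempty subset of $\cX\setminus U$. Call a nonempty set $C\subseteq\cX$ \emph{closed} if $N(U)\subseteq C$ for every nonempty $U\subsetneq C$. Then the closed sets form a hierarchy.
\end{lemma}

\begin{proof}
The set $\cX$ is closed, and singletons are closed vacuously. If closed sets $A$ and $B$ crossed, then $U=A\cap B$ would be a nonempty proper subset of both. Hence $N(U)\subseteq A\cap B=U$, a contradiction.
\end{proof}

\subsection{Nearest-Point Methods}

\begin{definition}
\label{def:method}
Fix $\lambda\in[0,1]$. Given a dissimilarity $d$ and a nonempty $U\subsetneq\cX$, the \emph{score} of a point $v\notin U$ is
\[
\delta(v,U):=(1-\lambda)\min_{x\in U}d(x,v)+\lambda\max_{x\in U}d(x,v).
\]
Let $N(U)$ be the set of points of least score, and let $T_\lambda(d)$ be the hierarchy of closed sets.
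\end{definition}

Thus $C\in T_\lambda(d)$ if and only if every nonempty $U\subsetneq C$ has a \emph{witness}, that is, a point $v\in C\setminus U$ with
\begin{equation}
\label{eq:witness}
\delta(v,U)<\delta(z,U)\qquad\text{for all }z\notin C.
\end{equation}
A sufficient condition for \eqref{eq:witness} is
\begin{equation}
\label{eq:pointwise}
d(x,v)<d(x,z)\qquad\text{for all }x\in U,\ z\notin C,
\end{equation}
since the minimum and the maximum are then both smaller for $v$ than for $z$.

\begin{proposition}
\label{prop:admissible}
For every $\lambda\in[0,1]$, the method $T_\lambda$ is admissible.
\end{proposition}

\begin{proof}
\emph{Invariance.} Rescaling $d$ multiplies all scores by the same positive factor, and relabeling the points relabels the scores.

\emph{Consistency.} Let $C$ be a block of $\cC$ and let $\emptyset\ne U\subsetneq C$. A $\cC$-strengthening cannot raise the left side of \eqref{eq:witness} or lower its right side, so a witness remains a witness.

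\emph{Richness.} Let $d$ equal $1$ within the blocks of $\cC$ and $2$ between them. For each block $C$ and each nonempty $U\subsetneq C$, every $v\in C\setminus U$ satisfies \eqref{eq:pointwise}. Hence $\cC\subseteq T_\lambda(d)$.
\end{proof}

\subsection{Incompatibility}
\label{subsec:incompatible}

\begin{proposition}
\label{prop:incompatible}
If $0\le\lambda<\mu\le1$, then $T_\lambda$ and $T_\mu$ are incompatible.
\end{proposition}

\begin{proof}
For $t\in(0,1)$, set
\[
d_t(1,2)=1,\qquad d_t(1,3)=2,\qquad d_t(2,3)=3,\qquad d_t(1,4)=d_t(2,4)=2+t,
\]
and let $d_t=4$ on all other pairs. Let $C$ be $\{1,2,3\}$ or $\{1,2,4\}$.

Every nonempty $U\subsetneq C$ other than $\{1,2\}$ misses some $v\in\{1,2\}$, and this $v$ satisfies \eqref{eq:pointwise}. Indeed, let $x\in U$ and $z\notin C$. If $x\in\{1,2\}$, then $d_t(x,v)=1<d_t(x,z)$. Otherwise, $d_t(x,v)\le3<4=d_t(x,z)$.

Only $U=\{1,2\}$ remains. For this set, point $3$ has score $2+\lambda$, point $4$ has score $2+t$, and any further point has score $4$. Therefore, for every $\lambda\in[0,1]$,
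\begin{equation}
\label{eq:switch}
\{1,2,3\}\in T_\lambda(d_t)\iff\lambda<t,
\qquad
\{1,2,4\}\in T_\lambda(d_t)\iff\lambda>t.
\end{equation}
Choose $t$ with $\lambda<t<\mu$. A method refining $T_\lambda$ and $T_\mu$ would return both triples on $d_t$, but they cross.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[The count alone]
\label{rem:count}
For the first assertion of Theorem~\ref{thm:main}, even Section~\ref{subsec:incompatible} can be skipped. Take $\lambda=0$, fix $\kappa\ge1$, and let $N(U)$ consist of the points whose score is at most $\kappa$ times the least score. Lemma~\ref{lem:closed} still applies, and \eqref{eq:witness} becomes $\kappa\,\delta(v,U)<\delta(z,U)$, so invariance and consistency hold as before. If $d$ equals $1$ within the blocks of a partition and $r$ between them, then a block $C$ with $1<|C|<n$ is closed exactly when $r>\kappa$. This gives richness and shows that distinct values of $\kappa$ define distinct methods.
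\end{remark}

\section{The Structure of the Admissible Class}
\label{sec:structure}

We now recover the principal structural results of \citet{kdgt}. The arguments in Sections~\ref{subsec:backbone} and~\ref{subsec:maximal} are condensed versions of theirs.

\subsection{Diversity}

The \emph{height}, \emph{width}, and \emph{cellularity} of a partially ordered set are the suprema of the cardinalities of, respectively, its chains, its subsets of pairwise incomparable elements, and its subsets in which no two elements have a common upper bound.

\begin{theorem}
\label{thm:diversity}
Under refinement, the admissible class has uncountable height, width, and cellularity, and no greatest element.
\end{theorem}

\begin{proof}
Everything except the height follows from Theorem~\ref{thm:main}. For $s\in[0,1]$, let $S_s(d):=\bigcap_{0\le\lambda\le s}T_\lambda(d)$. Being a hierarchy, both invariances, and consistency pass to intersections. Richness holds because the dissimilarity used for it in Proposition~\ref{prop:admissible} does not depend on $\lambda$. The methods $S_s$ form a chain. They are distinct because, by \eqref{eq:switch}, $\{1,2,3\}\in S_s(d_t)$ exactly when $s<t$.
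\end{proof}

\subsection{Uniformity: The Backbone}
\label{subsec:backbone}

For $\eta\in(0,1]$, let $G_\eta(d)$ consist of the nonempty sets $C\subseteq\cX$ such that
\begin{equation}
\label{eq:separated}
d(x,y)<\eta\,d(x',z)\qquad\text{for all }x,x',y\in C,\ z\notin C.
\end{equation}
This is the global separation method of \citet{kdgt} with constant margin $\eta$. The family $G_\eta(d)$ contains $\cX$ and the singletons and lies in every $T_\lambda(d)$ by \eqref{eq:pointwise}, so it is a hierarchy. The values $1$ within blocks and $2/\eta$ between them show that $G_\eta$ is rich, and the other axioms can be read from \eqref{eq:separated}.

\begin{theorem}[Backbone]
\label{thm:backbone}
Every admissible method $T$ refines $G_\eta$ for some $\eta\in(0,1]$. For finitely many admissible methods, one value of $\eta$ serves for all.
\end{theorem}

\begin{proof}
For each nonempty $C\subsetneq\cX$, richness and scale invariance give a dissimilarity $d_C\le1$ with $\{C,\bC\}\subseteq T(d_C)$. Let $\eta$ be the least positive value taken by these finitely many dissimilarities.

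Let $C\in G_\eta(d)$ with $C\ne\cX$. Rescale $d$ so that its least value between $C$ and $\bC$ is $1$. Then $d<\eta\le d_C$ on pairs of distinct points of $C$, and $d\ge1\ge d_C$ between $C$ and $\bC$. Let $d'$ equal $\min(d,d_C)$ within $\bC$ and $d$ elsewhere. It is a $\{C,\bC\}$-strengthening of $d_C$, so $C\in T(d')$. Hence $T(d')$ contains the partition $\cC$ made of $C$ and the singletons outside $C$. Since $d$ is a $\cC$-strengthening of $d'$, we get $C\in T(d)$.

For finitely many methods, take the least of their values of $\eta$.
\end{proof}

\subsection{Maximal Admissible Methods}
\label{subsec:maximal}

\begin{theorem}
\label{thm:maximal}
Every admissible method has a maximal admissible refinement, and there are uncountably many pairwise incompatible maximal admissible methods.
\end{theorem}

\begin{proof}
Consider the pointwise union of a nonempty chain of admissible methods. On a given input, any finitely many of its clusters are returned by a single member of the chain. The union is therefore a method and is consistent. It inherits richness and both invariances. Zorn's lemma gives the first claim. For the second, choose a maximal refinement of each $T_\lambda$; refinements of incompatible methods are incompatible.
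\end{proof}

\section{Extensions}
\label{sec:extensions}

\subsection{Exactness on Ultrametrics}

An \emph{ultrametric} is a dissimilarity $u$ with $u(x,y)\le\max\{u(x,z),u(z,y)\}$ for all $x,y,z$. Let $\Psi_u$ be the family of its balls $B(c,r)=\{x:u(c,x)\le r\}$, where $c\in\cX$ and $r\ge0$. An admissible method is \emph{strongly admissible} if $T(u)=\Psi_u$ for every ultrametric $u$. The methods $T_\lambda$ already have this property, so they also give the results of \citet[Section~5.1]{kdgt} on this smaller class.

\begin{theorem}
\label{thm:strong}
Every $T_\lambda$ is strongly admissible. Theorems~\ref{thm:main}, \ref{thm:diversity}, and~\ref{thm:maximal} hold for the strongly admissible class, and $G_1$ is its least element.
\end{theorem}

\subsection{The Exact Number of Admissible Methods}

Lemma~\ref{lem:closed} allows any choice of $N(U)$. Varying how ties between scores are broken sharpens the word ``uncountable'' to an exact cardinality, which appears to be new.

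\begin{theorem}
\label{thm:count}
For both the admissible and the strongly admissible class, the cardinality, the width, the cellularity, and the number of maximal elements all equal $2^{2^{\aleph_0}}$.
\end{theorem}

\section{Related Work}
\label{sec:related}

The axioms and Theorem~\ref{thm:main} are due to \citet{kdgt}, and theirs is the only earlier proof we know. So are the conclusions about the two classes in Theorems~\ref{thm:diversity}--\ref{thm:strong}. We do not revisit their results on particular linkage rules, preprocessing, or alternative axioms. Earlier positive results for hierarchies, such as those of \citet{carlsson} and \citet{ackerman}, use other axioms and outputs that record merge heights.

For the count, \citet[Appendix~C.3]{kdgt} use separation methods. They quote the absence of crossings, prove exactness on ultrametrics at margin one, deduce richness by realizing an arbitrary hierarchy with an ultrametric, and distinguish the margins in a further lemma. That argument is elementary, and its passage through ultrametrics could be avoided. However, the separation methods have a common refinement, so no shortening of it can give incompatibility.

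For incompatibility they use a second construction (their Section~3.3 and Appendices~C.4 and~D.1). It needs the stable clusters of \citet{bryantberry}, which are defined by averaging isolation weights over triples of sets, and the theorem that such clusters do not cross. It also needs the preservation of the axioms under power transformations, and an example whose parameters are chosen by convexity and continuity arguments. Section~\ref{sec:construction} replaces both constructions, and the larger saving is in this second part. We keep the shape of their example: two triples share a close pair, and one competing point is equidistant from that pair while the other is not.

The two successive strengthenings in the proof of Theorem~\ref{thm:backbone} are also theirs. Taking one margin for all sets removes their need to show that the margin depends only on the size of the set and is at most one.

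The closest antecedent of Definition~\ref{def:method} is the min-stability property of \citet{bbv}; see \citet[Definition~2.4]{abs} for this name and the version for distances. It asks that each proper subset of a block have a closest point in the rest of that block, and it characterizes the partitions found by single linkage. The case $\lambda=0$ of \eqref{eq:witness} is its strict form. Conditions over all splits of a cluster also appear in \citet{bryantberry}, and testing two crossing sets on their intersection is a standard device. What we add is the observation that the nearest-point rule can be varied freely, and that varying it proves Theorem~\ref{thm:main}.

The weighted mean of a minimum and a maximum is the Hurwicz criterion of decision theory. It has served as a merge rule for agglomerative clustering \citep{bnvw} and is a special case of ordered weighted average linkage \citep{owa}. The methods $T_\lambda$ are not agglomerative. They test every subset of a candidate cluster, so there is no merge order for a strengthening to disturb.

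\section{Conclusion}
\label{sec:conclusion}

The achievability theorem rests on two facts. Any nearest-point rule defines a hierarchy, and a rule based on a monotone score is consistent. Rules that rank two points differently relative to a close pair then give incompatible methods, which explains the size of the admissible class. The maximal methods of Theorem~\ref{thm:maximal} still come from Zorn's lemma, and we leave open the question of \citet{kdgt} of describing one explicitly.

\appendix

\section{Proofs for Section~\ref{sec:extensions}}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Exactness.} Let $u$ be an ultrametric. Its values are at most $r$ within a ball $B(c,r)$ and exceed $r$ between that ball and its complement. Hence $\Psi_u\subseteq G_1(u)\subseteq T_\lambda(u)$.

Conversely, let $C\in T_\lambda(u)$. Singletons are balls, so assume $|C|\ge2$. Fix $c\in C$, and set $r:=\max_{x\in C}u(c,x)$ and $U:=\{x\in C:u(c,x)<r\}$. Then $\emptyset\ne U\subsetneq C\subseteq B(c,r)$. Suppose that some $z\in B(c,r)$ lies outside $C$. The ultrametric inequality gives
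\[
u(x,z)\le r\le u(x,v)\qquad\text{for all }x\in U,\ v\in C\setminus U,
\]
where the second inequality uses $u(c,x)<r=u(c,v)$. Thus $\delta(z,U)\le\delta(v,U)$ for all $v\in C\setminus U$, so $U$ has no witness, a contradiction. Hence $C=B(c,r)$, and $\Psi_u=G_1(u)=T_\lambda(u)$. Both $T_\lambda$ and $G_1$ are therefore strongly admissible.

\emph{Structure.} The identity $T(u)=\Psi_u$ passes to nonempty intersections and unions. The proofs of Theorems~\ref{thm:main}, \ref{thm:diversity}, and~\ref{thm:maximal} thus stay within the strongly admissible class.

\emph{Least element.} Let $T$ be strongly admissible and let $\eta\in(0,1)$. In the proof of Theorem~\ref{thm:backbone}, we may take $d_C$ equal to $\eta$ within $C$ and within $\bC$, and to $1$ between them, since this is an ultrametric having $C$ and $\bC$ as balls. Hence $G_\eta\sqsubseteq T$. As $G_1(d)=\bigcup_{0<\eta<1}G_\eta(d)$, we obtain $G_1\sqsubseteq T$.
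\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
There are $2^{\aleph_0}$ dissimilarities and finitely many hierarchies, hence at most $2^{2^{\aleph_0}}$ methods. Since maximal refinements exist in both classes, it suffices to find that many pairwise incompatible strongly admissible methods.

Let $E$ be any subset of the interval $(2/3,1)$. Write $m=\min_{x\in U}d(x,v)$ and $M=\max_{x\in U}d(x,v)$. Define $T_E$ as in Definition~\ref{def:method}, using the lexicographically ordered scores
\[
\delta(v,U):=(m+M,\,e),
\qquad
e:=\begin{cases}
-1&\text{if }m/M\in E,\\
0&\text{if }m=M,\\
1&\text{otherwise.}
\end{cases}
\]
Rescaling and relabeling preserve comparisons between scores, and \eqref{eq:pointwise} still implies \eqref{eq:witness}. The score is also nondecreasing in $(m,M)$: if $m'\le m$ and $M'\le M$, then either $(m',M')=(m,M)$ or $m'+M'<m+M$. These are the only properties of the score used in Proposition~\ref{prop:admissible} and in the exactness argument above, so $T_E$ is strongly admissible.

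Let $E\ne E'$, say $q\in E\setminus E'$. Set
\[
d(1,2)=1,\qquad d(1,3)=3q,\qquad d(2,3)=3,\qquad d(1,4)=d(2,4)=\tfrac32(1+q),
\]
and let $d=4$ on all other pairs. The values between $\{1,2\}$ and $\{3,4\}$ lie in $[2,3]$. As in Proposition~\ref{prop:incompatible}, whether $\{1,2,3\}$ or $\{1,2,4\}$ is closed therefore depends only on $U=\{1,2\}$. For this set, point $4$ has score $(3+3q,0)$, and any point beyond $4$ has score $(8,0)$. Point $3$ has score $(3+3q,-1)$ under $E$ and $(3+3q,1)$ under $E'$. Thus $\{1,2,3\}\in T_E(d)$ and $\{1,2,4\}\in T_{E'}(d)$, and the two methods are incompatible.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Ackerman and Ben-David(2016)]{ackerman}
M.~Ackerman and S.~Ben-David.
A characterization of linkage-based hierarchical clustering.
\emph{Journal of Machine Learning Research}, 17:1--17, 2016.

\bibitem[Awasthi et~al.(2012)]{abs}
P.~Awasthi, A.~Blum, and O.~Sheffet.
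Center-based clustering under perturbation stability.
\emph{Information Processing Letters}, 112:49--54, 2012. arXiv:1009.3594.

\bibitem[Balcan et~al.(2008)]{bbv}
M.-F. Balcan, A.~Blum, and S.~Vempala.
A discriminative framework for clustering via similarity functions.
In \emph{Proceedings of the 40th ACM Symposium on Theory of Computing}, 2008.

\bibitem[Balcan et~al.(2017)]{bnvw}
M.-F. Balcan, V.~Nagarajan, E.~Vitercik, and C.~White.
Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems.
In \emph{Conference on Learning Theory}, 2017.

\bibitem[Bryant and Berry(2001)]{bryantberry}
D.~Bryant and V.~Berry.
A structured family of clustering and tree construction methods.
\emph{Advances in Applied Mathematics}, 27:705--732, 2001.

\bibitem[Carlsson and M\'emoli(2010)]{carlsson}
G.~Carlsson and F.~M\'emoli.
Characterization, stability and convergence of hierarchical clustering methods.
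\emph{Journal of Machine Learning Research}, 11:1425--1470, 2010.

\bibitem[Gagolewski et~al.(2023)]{owa}
M.~Gagolewski, A.~Cena, S.~James, and G.~Beliakov.
Hierarchical clustering with OWA-based linkages, the Lance--Williams formula, and dendrogram inversions.
arXiv:2303.05683, 2023.

\bibitem[Kleinberg(2002)]{kleinberg}
J.~Kleinberg.
An impossibility theorem for clustering.
In \emph{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem[Kuroda et~al.(2026)]{kdgt}
D.~Kuroda, M.~Dreveton, M.~Grossglauser, and P.~Thiran.
Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance.
arXiv:2609.11173, 2026.

\end{thebibliography}

\end{document}
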